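# Minimax-Optimal Exploration with Non-linear Critics in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Yin, Agarwal and Yang (2021) showed that a discounted MDP can be explored with any critic class that is closed under Bellman backups and has bounded eluder dimension $d$ and covering number $\mathcal N$. Their sample complexity has since been reduced, but not to the optimal rate. Under the same assumptions, we show that $\widetilde O\big(d\log\mathcal N/((1-\gamma)^3\varepsilon^2)\big)$ transitions suffice to find an $\varepsilon$-optimal policy for every $\varepsilon\le1$, and we prove a lower bound that matches up to logarithmic factors. A second version of our method accesses the class only through regression and width computations. It has the same leading term and a larger term of order $1/\varepsilon$.

## 1 Introduction

Reinforcement learning (RL) in large state spaces depends on non-linear function approximation, and a basic question is how many samples exploration then requires. Write $H=1/(1-\gamma)$. For a closed critic class with range bound $W$, the ENIAC algorithm of Feng et al. (2021) finds an $\varepsilon$-optimal policy from
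$$\widetilde O\big(W^8d^2(\log\mathcal N)^2H^8/\varepsilon^8\big)$$
rollouts. The best later bounds that we know for general critic classes, policy-based or value-based, have a leading term of $d\log\mathcal N\cdot H^4/\varepsilon^2$ transitions. In tabular MDPs the optimal dependence is $H^3$ (Azar et al., 2013). Is the extra factor a real cost of non-linear critics?

In this paper we show that it is not. We design *Bracketed Actor-Critic Exploration* (BRACE), whose sample-friendly version uses
$$\widetilde O\Big(d\log\mathcal N\Big(\frac{H^3}{\varepsilon^2}+\frac{H^2\min\{H,d\}}{\varepsilon}\Big)\Big)$$
transitions. The bound involves neither $W$ nor the number of actions. The first term dominates when $\varepsilon\le\max\{1,H/d\}$, and we prove that no algorithm can improve it by more than logarithmic factors.

The difficulty is that old data must be reused to test new value functions, whose variance may be concentrated exactly on the informative transitions. We control this variance in two ways. First, we restart episodes at *half* the discount rate. The disagreement between plausible value functions along a whole trajectory is then bounded by the Bellman errors on that trajectory. Second, we bound the excess variance of each surviving candidate by the same errors, with no horizon factor.

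The sample-friendly version enumerates a cover of the class. We therefore also give a computation-friendly version built on weighted forms of ENIAC's two primitives, least squares and width.

**Related Work.** ENIAC extends the linear method of Agarwal et al. (2020). Among policy-based methods, Li et al. (2023) obtain $\widetilde O(d^3H^8/\varepsilon^3)$ with an additional cover of the state-action space, and Liu et al. (2023) obtain an $\varepsilon^{-3}$ rate for finite horizons. Tan et al. (2025) reach $\widetilde O((dH^5\log|\mathcal A|+dH^4\log\mathcal N)/\varepsilon^2)$ episodes of length $H$. Like GOLF (Jin et al., 2021), their method searches a confidence set and needs a weaker form of closedness.

The sharpest value-based results are those of Agarwal et al. (2023) and Zhao et al. (2024), which use a weighted eluder dimension. They treat time-inhomogeneous MDPs, and truncating a discounted MDP gives the $H^4$ term above. For discounted linear MDPs of dimension $D$, Moulin et al. (2025) give an efficient algorithm with sample complexity $(D^3H^3+DH^{7/2}\log|\mathcal A|)/\varepsilon^2$. Horizon-free bounds are known for linear MDPs, with a higher power of $D$ (Zhang et al., 2024), and for classes of transition models (Huang et al., 2023; Wang et al., 2024). The last of these papers asks for a model-free counterpart.

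We borrow several tools.

- Elimination by Bellman error follows GOLF.
- Our test is a betting test (Waudby-Smith and Ramdas, 2024; Li and Jun, 2025), related to the confidence sets of Zhang et al. (2021).
- Grouping data by uncertainty appears in Zhao et al. (2023) and Pacchiano (2024).
- The computation-friendly version uses sensitivity sampling (Wang et al., 2020; Kong et al., 2021). It also uses monotone upper and lower critics and splits the noise around $V^\star$ (Azar et al., 2017; He et al., 2023; Zhao et al., 2024).

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $z=(s,a)$. The symbol $\widetilde O$ hides logarithms of $d,H,W,1/\varepsilon,1/\delta$, but never $\log\mathcal N$. All functions are measurable.

## 2 Setting

**Markov Decision Process.** An MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ has an arbitrary state space, a finite action space, an unknown kernel $P$ and an unknown reward function $r:\mathcal S\times\mathcal A\to[0,1]$. The learner acts from its current state and may reset to the initial state $s_0$. One *sample* is one transition $(z,r(z),s')$. We write $V^\pi$ for the discounted value of $\pi$, and $V^\star,Q^\star$ for the optimal values. A policy is $\varepsilon$-optimal if $V^\pi(s_0)\ge V^\star(s_0)-\varepsilon$.

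**Function Class and Policy Space.** The learner is given a class $\mathcal F$ of functions on $\mathcal S\times\mathcal A$. For any class $\mathcal G$, let $\Delta\mathcal G=\{g-g':g,g'\in\mathcal G\}$. Let $V_f(s)=\max_af(s,a)$. Our actors are softmax policies, and the output is a uniform mixture of them: one is drawn at the start and then followed.

**Rescaling.** In the rest of this section, in Section 3 and in Appendices A–C, rewards and values are divided by $H$ and keep their names. Values then lie in $[0,1]$. Put
$$\mathcal F'=\{f/H:f\in\mathcal F\},\qquad \omega=\varepsilon/H,\qquad\kappa=1/(2H),\qquad\alpha=\omega\kappa .$$
For a function $V$ of the state, define
$$PV(z)=\mathbb E[V(s')\mid z],\qquad\mathcal BV=r+\gamma PV,\qquad\mathbb VV(z)=\gamma^2\operatorname{Var}[V(s')\mid z].$$
With $v[g,g']=\gamma(g'-r)-(g-r)^2$, we have $\mathbb VV=v[\mathcal BV,\mathcal B(V^2)]$. The learner can evaluate $v[g,g']$ at every visited pair.

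## 3 Algorithms

### 3.1 High-level Framework

BRACE runs $K$ episodes. It uses a finite class $\mathcal G\subseteq\mathcal F'$, a cover radius $\nu$ and a confidence level $L$. Parameter values are given in Appendices B and C.

> **Algorithm 1 (BRACE).** For $k=1,\dots,K$:
> 1. Given the optimistic critic $\overline Q$, set $\pi_k(a|s)\propto\exp(\tau\overline Q(s,a))$ with $\tau=\log|\mathcal A|/\nu$.
> 2. Run $\pi_k$ from $s_0$, ending the episode after each transition with probability $\kappa$.
> 3. Update the critic.
>
> Output $\mathrm{Unif}(\pi_1,\dots,\pi_K)$.

The two versions differ in the critic.

### 3.2 Sample-friendly Version

In BRACE-SAMPLE, $\mathcal G$ is a sup-norm $\nu$-cover of the $[0,1]$-valued members of $\mathcal F'$, made of such members. For $f,g,g'\in\mathcal G$ and the $i$-th transition, define a bet and a temporal-difference error:
$$u_{f,g,g'}=\frac{f-g}{8\big(|f-g|+v[g,g']_++4\nu\big)},\qquad \xi_i(f)=f(z_i)-r(z_i)-\gamma V_f(s_i').$$
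Start from $\mathcal C_1=\mathcal G$. In episode $k$ use $\overline Q=\max_{f\in\mathcal C_k}f$, or $\overline Q=0$ if $\mathcal C_k$ is empty. Afterwards, let $\mathcal C_{k+1}$ consist of those $f\in\mathcal C_k$ for which
$$\sum_i(X_i-X_i^2)\le2L\quad\text{for all }g,g'\in\mathcal G,\qquad\text{where }X_i=u_{f,g,g'}(z_i)\,\xi_i(f).\tag{1}$$
The sum runs over all transitions seen so far.

### 3.3 Computation-friendly Version

In BRACE-COMPUTE, $\mathcal G$ is a $\nu$-cover of $\mathcal F'$, and there are further parameters $\beta,\eta,\rho,m$. The algorithm keeps a buffer $\mathcal Z$ of transitions with weights $w_i$, and a short list $\mathcal K$ of pairs $(z_i,w_i)$, called the *sketch*. Both start empty.

For $\phi\in\Delta\mathcal G$ let $S(\phi)=\sum_{\mathcal K}\phi(z_i)^2/w_i^2$. The bonus is
$$w(z)=\max\Big\{\frac\alpha4,\ \max_{j=0,1,\dots}2^{-j}\max\{\phi(z):\phi\in\Delta\mathcal G,\ S(\phi)\le4^j\beta\}\Big\}.\tag{2}$$
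The routine $\mathrm{Fit}(V)$ minimizes $\sum_{\mathcal Z}\big(g(z_i)-r(z_i)-\gamma V(s_i')\big)^2/w_i$ over $g\in\mathcal G$, and returns the minimizer clipped to $[0,1]$.

Episodes are grouped into epochs. The first epoch starts from $\overline Q_0=1$ and $\underline Q_0=0$, and each later epoch starts from the final critics of the previous one. Write $\overline V_n=\max_a\overline Q_n$ and $\underline V_n=\max_a\underline Q_n$.

> **Algorithm 2 (one epoch).**
> 1. Define $w$ by (2). For $n=1,\dots,m$, set
> $$\overline Q_n=\min\{\overline Q_{n-1},\mathrm{Fit}(\overline V_{n-1})+2w\},\qquad\underline Q_n=\max\{\underline Q_{n-1},\mathrm{Fit}(\underline V_{n-1})-2w\}.$$
> 2. Let $g_0,g_1,g_2$ be the fits of $\underline V_m,\overline V_m,\overline V_m^2$. Set $\hat q=v[g_1,g_2]+\rho(g_1-g_0)$.
> 3. Run episodes as in Algorithm 1. At step $h=0,\dots,m-1$ use the critic $\overline Q_{m-h}$, and at later steps act uniformly.
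> 4. *Admit* a step if $h<m$, $w(z)>\alpha/4$ and $\hat q(z)\le2w(z)/\eta$. Append each admitted step to $\mathcal Z$ with weight $w(z)$, and *mark* it independently with probability $\eta w(z)$.
> 5. After the first episode that contains a mark, append its first marked pair $(z,w(z))$ to $\mathcal K$ and end the epoch.

## 4 Theory

We state the results here and prove them in the Appendix. The complexity measure is due to Russo and Van Roy (2013).

**Definition 1 (Eluder dimension).** A pair $z$ is $\epsilon$-independent of $z_1,\dots,z_n$ if some $\phi\in\Delta\mathcal F$ has $\sum_i\phi(z_i)^2\le\epsilon^2$ and $|\phi(z)|>\epsilon$. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for one common $\epsilon'\ge\epsilon$, each element is $\epsilon'$-independent of the earlier ones. We replace the value $0$ by $1$.

### 4.1 Main Results for BRACE-SAMPLE

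The assumptions are those of Theorem 4.1 in Feng et al. (2021).

**Assumption 4.1 (Closedness).** For every policy $\pi$ and every $g:\mathcal S\times\mathcal A\to[0,2H^2]$, the function $z\mapsto r(z)+\gamma\,\mathbb E^\pi[g(s',a')\mid z]$ lies in $\mathcal F$.

**Assumption 4.2 (Regularity).** $W\ge H$, and $\|f\|_\infty\le W$ for all $f\in\mathcal F$.

**Assumption 4.3 (Cover).** For each $\epsilon>0$, the class $\mathcal F$ contains a sup-norm $\epsilon$-cover of itself of size at most $\mathcal N(\mathcal F,\epsilon)$.

**Theorem 4.1 (Sample complexity of BRACE-SAMPLE).** *Let $\delta\in(0,1)$ and $\varepsilon\in(0,H)$, and suppose that Assumptions 4.1 and 4.3 hold. Put $d=\dim_E(\mathcal F,\varepsilon(1-\gamma)/2)$ and $\ell=\lceil\log_2(2H^2/\varepsilon)\rceil$. With probability at least $1-\delta$, BRACE-SAMPLE returns an $\varepsilon$-optimal policy after*
$$O\left(d\ell\,\log\frac{2\mathcal N(\mathcal F,\epsilon')}{\delta}\left(\frac{H^3}{\varepsilon^2}+\frac{H^2\min\{H,d\ell\}}{\varepsilon}\right)\right)$$
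*samples, where $\epsilon'=\mathrm{poly}(\varepsilon,1-\gamma,1/d)$.*

**Comparison to ENIAC.** The eluder dimension is taken at the same scale. The powers of $d$ and $\log\mathcal N$ fall from 2 to 1, that of $H$ from 8 to 3, and that of $1/\varepsilon$ from 8 to 2. The factor $W^8$ disappears.

**Linear case.** In a $D$-dimensional linear MDP, both $d$ and $\log\mathcal N$ are $\widetilde O(D)$. The bound becomes $\widetilde O(D^2H^3/\varepsilon^2)$ for all $\varepsilon\le\max\{1,H/D\}$.

**Model misspecification.** Our critics bootstrap and target $Q^\star$, as in Tan et al. (2025), and our actor is nearly greedy. BRACE is therefore closer to value-based methods than ENIAC is. We do not claim ENIAC's separate guarantee under bounded transfer error.

### 4.2 Main Results for BRACE-COMPUTE

**Theorem 4.2 (Sample complexity of BRACE-COMPUTE).** *Let $\delta\in(0,1)$ and $\varepsilon\in(0,H)$, and suppose that Assumptions 4.1–4.3 hold. Put $d=\dim_E(\mathcal F,\varepsilon(1-\gamma)/8)$ and $\mathcal N=2\mathcal N(\mathcal F,\epsilon')$, where $\epsilon'=\mathrm{poly}(\varepsilon,1-\gamma,1/W,1/d)$. With probability at least $1-\delta$, BRACE-COMPUTE returns an $\varepsilon$-optimal policy after*
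$$\widetilde O\left(\frac{d\log\mathcal N\cdot H^3}{\varepsilon^2}+\frac{W(d\log\mathcal N)^2H^3}{\varepsilon}\right)$$
*samples. It solves $\widetilde O(Hd\log\mathcal N)$ regression problems. Evaluating a bonus takes $\widetilde O(1)$ width computations on $\widetilde O(d\log\mathcal N)$ points.*

No cover of the state-action space or of the bonus functions is assumed.

### 4.3 Lower Bound

**Theorem 4.3.** *Let $B\ge2$ and $n\ge1$ be integers, let $\gamma\ge1/2$, and let $0<\varepsilon\le H/120$. There are a class $\mathcal F$ and a family of MDPs satisfying Assumptions 4.1–4.3 with $W=6H^2$ such that, for all $\epsilon\in(0,1]$,*
$$\dim_E(\mathcal F,\epsilon)=O\big(Bn\log(nH/\epsilon)\big),\qquad\log\mathcal N(\mathcal F,\epsilon)\le n\log B+O(\log(H/\epsilon)).$$
*Suppose an algorithm draws at most $T$ samples, even from a generative model, and is $\varepsilon$-optimal with probability at least $3/4$ on each of these MDPs. Then $T=\Omega(Bn\cdot n\cdot H^3/\varepsilon^2)$.*

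Since $B$ and $n$ are free, the minimax sample complexity is $\widetilde\Theta(d\log\mathcal N\cdot H^3/\varepsilon^2)$ whenever $\log\mathcal N\lesssim d$ and $\varepsilon\le\min\{H/120,\max\{1,H/d\}\}$.

## 5 Conclusion

Closedness and bounded eluder dimension allow exploration with the same dependence on the horizon and accuracy as in tabular MDPs. Three questions remain open. For $\varepsilon>\max\{1,H/d\}$, we do not know whether the second term of Theorem 4.1 is needed. We do not know whether an oracle-efficient method can attain that theorem's lower-order term. Finally, it is unclear whether the optimal rate is compatible with robustness to transfer error.

## A Proof Setup

### A.1 Definition and Notation

Assumption 4.1 with $g(s,a)=HV(s)$ gives $\mathcal BV\in\mathcal F'$ for every $V:\mathcal S\to[0,1]$. This is its only use. In both versions we can take $|\mathcal G|\le\mathcal N(\mathcal F,\nu/2)$: from each ball of a $\nu/2$-cover, keep one eligible function if there is one. Thus $\epsilon'=\nu/2$. Both parameter choices below satisfy $\nu\le\alpha/8$ and $K\ge L\ge\log(8/\delta)$.

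**Definition 2.** A triple $(\underline V,\overline V,b)$ of $[0,1]$-valued functions with $\underline V\le\overline V$ *brackets* $\pi$ if, for every $s$,
$$\overline V(s)\le\mathbb E_{a\sim\pi(\cdot|s)}\big[(\mathcal B\overline V+b)(s,a)\big]+\nu,\qquad\underline V(s)\ge\mathbb E_{a\sim\pi(\cdot|s)}\big[(\mathcal B\underline V-b)(s,a)\big].$$
The policy and the triple may depend on the step index, which we then treat as part of the state.

The slack $\nu$ pays for the softmax. By the Gibbs variational formula, the actor satisfies
$$\max_a\overline Q(s,a)\le\mathbb E_{a\sim\pi(\cdot|s)}\overline Q(s,a)+\nu.\tag{3}$$

Consider one episode of a bracketed policy, and let $b^+=b\,\mathbf 1\{b>\alpha\}$. Call a step *live* if the sum of $b^+$ over the earlier steps of the episode is less than 1. The sum of $b^+$ over all live steps is then at most 2. Define
$$\mu(\phi)=\mathbb E\sum_{i\text{ live}}\phi(z_i),\qquad y=\mu(b^+),\qquad x=y+\omega,\qquad\Delta=\overline V-\underline V .$$
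Since $\mu(1)\le1/\kappa$, we have $\mu(b)\le x$ and $\mu(\nu)\le\omega/8$. Whether a step is live is decided before its action is drawn, so the inequalities of Definition 2 can be integrated against $\mu$.

**Lemma A.1 (One episode).** *For every $g:\mathcal S\to[0,1]$,*
$$\mu(g-\gamma Pg)=g(s_0)+\kappa\,\mu(Pg)-\theta_g\quad\text{with }0\le\theta_g\le\min\{1,y\}.\tag{4}$$
*Moreover:*

*(a) $\overline V(s_0)-V^\pi(s_0)\le9\omega/16+2y$.*

*(b) $\mu(P\Delta)\le6Hx$.*

*(c) For every $D:\mathcal S\to[-1,1]$, $\mu(\mathbb VD)\le\min\{1,y\}+2\mu(|D-\gamma PD|)$. In particular, $\mu(\mathbb VV^\star)\le5$.*

*Proof.* A live step is followed by another unless the episode ends or the running sum of $b^+$ reaches 1. The second event occurs at most once, and by Markov's inequality its probability is at most $y$. Hence $\mu(g)=g(s_0)+(1-\kappa)\mu(Pg)-\theta_g$. Since $1-\kappa-\gamma=\kappa$, this is (4).

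(a) Let $G=\overline V-V^\pi-(\alpha+\nu)H$. From $b\le b^++\alpha$ and $H-1=\gamma H$ we get $G\le\mathbb E_a[b^++\gamma PG]$. The function $G_+$ satisfies the same inequality, so (4) gives $G_+(s_0)\le2y$. Finally, $(\alpha+\nu)H\le9\omega/16$.

(b) We have $\Delta\le\mathbb E_a[\gamma P\Delta+2b]+\nu$. By (4), $\kappa\mu(P\Delta)\le2x+\omega/8+y\le3x$.

(c) Write
$$\mathbb VD\le\big(\gamma P(D^2)-D^2\big)+\big(D^2-(\gamma PD)^2\big).$$
By (4), the first term integrates to at most $\min\{1,y\}$. The second is at most $2|D-\gamma PD|$. For $D=V^\star$ we have $V^\star-\gamma PV^\star\ge0$ at every pair, and (4) bounds its integral by 2. ∎

### A.2 Proof Outline

For each version we construct a bracket of $\pi_k$ with $\overline V(s_0)\ge V^\star(s_0)-\nu$. Let $\mu_k,y_k,x_k$ be the quantities above, conditional on the history before episode $k$. It suffices to show that
$$Y:=\sum_{k=1}^Ky_k\le K\omega/8.\tag{5}$$
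Indeed, Lemma A.1(a) then bounds the suboptimality of the output by $\nu+9\omega/16+\omega/4<\omega$, which is $\varepsilon$ before rescaling.

To count samples, let $T=\lceil8HK\rceil$. Among $T$ termination coins the expected number of successes is at least $4K$. By Lemma E.1(iii), at least $K$ succeed, except with probability $e^{-K}\le\delta/8$. On this event the algorithm uses at most $T$ samples.

## B Analysis of BRACE-SAMPLE

Here $d=\dim_E(\mathcal F',\alpha)$ and $\ell=\lceil\log_2(1/\alpha)\rceil$. Set
$$\eta=\frac{10^{-4}}{\max\{1/\omega,\min\{H,d\ell\}\}},\quad\nu=\frac{\eta\omega}{2\cdot10^6Hd\ell},\quad L=\log\frac{8|\mathcal G|^2}\delta,\quad K=\Big\lceil\frac{10^5d\ell L}{\eta\omega}\Big\rceil .$$
Then $T\nu\le L$. For $f\in\mathcal G$, let
$$e_f=f-\mathcal BV_f\in\Delta\mathcal F',\qquad\sigma_f=|e_f|+\mathbb VV_f .$$
Given the history up to $z_i$, the error $\xi_i(f)\in[-1,1]$ has mean $e_f(z_i)$ and second moment at most $\sigma_f(z_i)$. Fix $f^\star\in\mathcal G$ within $\nu$ of $Q^\star$, so that $|e_{f^\star}|\le2\nu$.

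**Lemma B.1 (Confidence set).** *With probability at least $1-3\delta/8$, at most $T$ samples are used and the following holds for all $k$. The set $\mathcal C_k$ contains $f^\star$, and every $f\in\mathcal C_k$ satisfies*
$$\sum_{i\text{ before episode }k}\frac{e_f(z_i)^2}{\sigma_f(z_i)+8\nu}\le81L.\tag{6}$$

*Proof.* Work on the event that at most $T$ samples are used. In (1) we have $|X_i|\le1/8$. For such values,
$$e^{X-X^2}\le1+X,\qquad e^{-X+X^2}\le1-X+3X^2.$$

Take $f=f^\star$. The first inequality, Lemma E.1(i) and a union bound over $g,g'$ give $\sum_i(X_i-X_i^2)\le L+T\nu/4\le2L$ at all times, except with probability $\delta/8$. So $f^\star$ survives.

For each $f$, fix $g$ and $g'$ within $\nu$ of $\mathcal BV_f$ and $\mathcal B(V_f^2)$ respectively. Write $\hat e=f-g$ and $\hat\sigma=|\hat e|+v[g,g']_++4\nu$, so that the bet is $u=\hat e/(8\hat\sigma)$. We have $|\hat e-e_f|\le\nu$ and $|v[g,g']_+-\mathbb VV_f|\le3\nu$. Hence $\sigma_f\le\hat\sigma\le\sigma_f+8\nu$.

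The second inequality, Lemma E.1(i) and a union bound over $f$ give, except with probability $\delta/8$,
$$\sum_i(ue_f-3u^2\sigma_f)(z_i)\le\sum_i(X_i-X_i^2)+L .$$
For $f\in\mathcal C_k$, the right side is at most $3L$ at the start of episode $k$. Each term on the left is at least $5\hat e^2/(64\hat\sigma)-\nu/8$. Thus $\sum_i\hat e^2/\hat\sigma\le40L$. Since $e_f^2/(\sigma_f+8\nu)\le2\hat e^2/\hat\sigma+\nu/2$, (6) follows. ∎

When $f^\star\in\mathcal C_k$, define
$$\overline V_k=\max_{f\in\mathcal C_k}V_f,\qquad\underline V_k=\min_{f\in\mathcal C_k}V_f,\qquad b_k=\max_{f\in\mathcal C_k}|e_f|.$$
Every $f\in\mathcal C_k$ satisfies $\mathcal B\underline V_k-b_k\le f\le\mathcal B\overline V_k+b_k$. With (3), this shows that the triple brackets $\pi_k$. Also $\overline V_k\ge V^\star-\nu$.

Whether $f^\star\in\mathcal C_k$ is decided before episode $k$. If it fails, we set all of that episode's sums to zero, which keeps the martingale arguments below well defined.

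Let $c_f=\mathbb V(V_f-V_{f^\star})$. Splitting $V_f$ into three terms gives
$$\mathbb VV_f\le3\mathbb VV^\star+3\nu^2+3c_f .\tag{7}$$

**Lemma B.2 (Excess variance).** *If $f,f^\star\in\mathcal C_k$, then $c_f\le P\Delta_k$ pointwise and $\mu_k(c_f)\le17x_k$.*

*Proof.* The first claim follows from $|V_f-V_{f^\star}|\le\Delta_k\le1$.

For the second, let $\mathrm{gap}_f(s,a)=V_f(s)-f(s,a)\ge0$, so that $V_f-\gamma PV_f=r+e_f+\mathrm{gap}_f$. Apply (4) and the bracket inequality to $g=\overline V_k-V_f\in[0,1]$:
$$-y_k\le\mu_k(g-\gamma Pg)\le\mu_k(b_k+\nu-e_f-\mathrm{gap}_f).$$
Hence $\mu_k(\mathrm{gap}_f)\le3x_k$, and the same holds for $f^\star$. For $D=V_f-V_{f^\star}$ we have
$$|D-\gamma PD|\le2b_k+\mathrm{gap}_f+\mathrm{gap}_{f^\star},$$
whose integral is at most $8x_k$. Lemma A.1(c) finishes the proof. ∎

**Lemma B.3 (Cumulative error).** *On the event of Lemma B.1, outside a further event of probability at most $\delta/4$,*
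$$Y\le5\eta K+272\,\eta\min\{H,d\ell\}\,(Y+K\omega)+6020\,d\ell L/\eta .$$

*Proof.* Let $k(i)$ be the episode of step $i$, and write $b_i=b_{k(i)}(z_i)$. Put
$$\chi=\mathbf 1\{H\le d\ell\},\qquad q_k=\mathbb VV^\star+\chi P\Delta_k.$$
Let $I$ be the set of live steps with $b_i>\alpha$ and $b_i>\eta q_{k(i)}(z_i)$. The other live steps contribute at most $\eta\mu_k(q_k)$ to $y_k$. Lemma A.1(b,c), together with Lemma E.1(iii) applied to the episode sums, gives
$$Y\le5\eta K+6\chi\eta H(Y+K\omega)+2\sum_{i\in I}b_i+4L,\tag{8}$$
except with probability $\delta/8$.

*Steps that are noisy for one candidate.* For $f\in\mathcal G$, let
$$N_f=\{i\in I:\ f\in\mathcal C_{k(i)},\ b_i\le\eta c_f(z_i)\},\qquad\Gamma=\max_f\sum_{i\in N_f}b_i .$$
If $\chi=1$, every $N_f$ is empty by the first part of Lemma B.2. By its second part, episode $k$ contributes at most $17\eta x_k$ to $\sum_{N_f}b_i$ in conditional expectation. The contribution is always at most 2. Lemma E.1(ii) and a union bound over $f$ give, except with probability $\delta/8$,
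$$\Gamma\le(1-\chi)\big(34\eta(Y+K\omega)+2L\big).\tag{9}$$

*Counting.* Split $I$ into $\ell$ groups according to $b_i\in(\epsilon,2\epsilon]$, where $\epsilon=2^j\alpha$ and $0\le j<\ell$. For a step $t$ in a group, choose $f\in\mathcal C_{k(t)}$ with $|e_f(z_t)|=b_t>\epsilon$. The confidence sets are nested, so $|e_f(z_i)|\le b_i\le2\epsilon$ at the earlier steps $i$ of the group. We bound $\sum_ie_f(z_i)^2$ over these steps in three parts.

- Steps in the same episode as $t$ have $\sum b_i<1$, because $t$ is live. They contribute at most $2\epsilon$.
- Steps in $N_f$ contribute at most $2\epsilon\Gamma$.
- At each remaining step, (7) gives $\sigma_f(z_i)+8\nu\le b_i+6b_i/\eta+11\nu\le18\epsilon/\eta$. By (6), these steps contribute at most $1458\,\epsilon L/\eta$.

By Lemma E.2, the group has at most $d\big(1+(2+2\Gamma+1458L/\eta)/\epsilon\big)$ steps. Multiplying by $2\epsilon$ and summing over the groups gives
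$$\sum_{i\in I}b_i\le d\ell\,(4\Gamma+3000L/\eta).$$
Substitute this bound and (9) into (8). ∎

*Proof of Theorem 4.1.* With our parameters, Lemma B.3 gives
$$Y\le0.0005K\omega+0.0272(Y+K\omega)+0.0602K\omega,$$
which implies (5). The total failure probability is below $\delta$. The sample count $T=O(Hd\ell L/(\eta\omega))$ is the stated bound. ∎

## C Analysis of BRACE-COMPUTE

Now $d=\dim_E(\mathcal F',\alpha/4)$ and $\ell=\lceil\log_2(8W/\alpha)\rceil$. With a sufficiently large absolute constant $C$, set
$$m=\lceil2H\ell\rceil,\quad\nu=\frac{\omega}{2\cdot10^8d\ell^2m},\quad L=\log\frac{32d\ell|\mathcal G|^2}{\delta},\quad\beta=10^4L,\quad J=\lceil5d\beta\ell^2\rceil,$$
$$\rho=CJm,\qquad\eta=10^{-4}\min\Big\{\omega,\frac1{\rho W}\Big\},\qquad K=\Big\lceil\frac{10^3J}{\eta\omega}\Big\rceil .$$
These choices ensure $\eta w\le1$, $10\rho\le1/\eta$, $Jm\le L/\eta$ and $Km\nu\le L/\eta$.

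Define the *level* of $\phi\in\Delta\mathcal G$ as the least integer $j\ge0$ with $S(\phi)\le4^j\beta$. By (2), a function of level at most $j$ satisfies $|\phi|\le2^jw$ everywhere. Levels can only increase as the sketch grows.

**Lemma C.1 (Size of the sketch).** *At all times $|\mathcal K|\le5d\beta\ell^2\le J$, and all levels are less than $4d\ell$.*

*Proof.* Entry $t$ has $\alpha/4<w_t\le2W$. By (2), there are $j<\ell$ and $\phi\in\Delta\mathcal G$ with
$$\phi(z_t)=2^jw_t,\qquad\sum_{i<t}\phi(z_i)^2/w_i^2\le4^j\beta.$$
Group the entries by $j$ and by the dyadic interval $(\epsilon,2\epsilon]$ containing $w_t$, where $\epsilon\ge\alpha/4$. There are at most $\ell^2$ groups. Within a group, $\phi(z_t)>2^j\epsilon$ and $\sum_{i<t}\phi(z_i)^2\le4\beta(2^j\epsilon)^2$. Lemma E.2 bounds the size of the group by $d(1+4\beta)\le5d\beta$.

It follows that $S(\phi)\le5d\beta\ell^24^\ell$ for every $\phi$, which bounds the levels. ∎

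For $\phi\in\Delta\mathcal G$ and $0\le j<4d\ell$, let $\psi_i$ be $\phi(z_i)/(2^jw_i)$ clipped to $[-1,1]$. With sums over the buffer, define
$$R=\sum w_i\psi_i^2,\qquad M(V)=\gamma\sum\psi_i\big(V(s_i')-PV(z_i)\big),\qquad\Sigma(V)=\sum\psi_i^2\,\mathbb VV(z_i).$$
To a call $\mathrm{Fit}(V)$ we attach a reference function $V^\circ$. It is $(V^\star)^2$ for the call that defines $g_2$, and $V^\star$ for every other call. Let $\lambda=\eta/144$.

**Lemma C.2 (Concentration).** *With probability at least $1-\delta/2$, at every call and for all $\phi,j$,*
$$\sum_{\mathcal K}\psi_i^2\le2\eta R+L,\qquad M(V^\circ)\le\lambda\Sigma(V^\circ)+\frac L\lambda,\qquad M(V-V^\circ)\le\rho\lambda\,\Sigma(V-V^\circ)+\frac L\lambda+2Jm .$$

*Proof.* There are at most $e^L\delta/8$ pairs $(\phi,j)$. The first bound is Lemma E.1(ii), applied to $\psi_i^2\mathbf 1\{i\text{ is marked}\}$. The second is Lemma E.1(iv), applied to the two fixed reference functions. Together they fail with probability at most $3\delta/8$.

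In the third bound, $V$ depends on the data. Define the *script* of a call to consist of:

- the number $p\le J$ of completed epochs;
- the numbers $n_1,\dots,n_p\le K$ of unmarked episodes in those epochs;
- the position of the call in its epoch;
- the outputs of all earlier calls.

There are at most $(J+1)(2m+3)(K+1)^J|\mathcal G|^{(J+1)(2m+3)}$ scripts. We have $\log|\mathcal G|\le L$ and $\log(K+1)=O(\log C+L+m)$. So for large $C$ this count is at most $e^{(\rho-1)L}$.

Fix a script and a pair $(\phi,j)$. Let $\zeta_l$ be the sketch entry created in epoch $l$. If the outputs of Fit are read from the script, then the policy, bonus and admission rule of epoch $l$ depend only on $\zeta_{<l}$. Likewise, $V$ depends only on $\zeta=(\zeta_1,\dots,\zeta_p)$.

Let $\mathsf P_l(\cdot\mid\zeta_{<l})$ be the law of one episode of epoch $l$. Let $\mathsf R_l(d\zeta_l\mid\zeta_{<l})$ be the sub-probability law of its first marked pair. Restricted to the event that the run follows the script, the joint law of $\zeta$ and the unmarked episodes is dominated by
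$$\prod_{l=1}^p\mathsf R_l(d\zeta_l\mid\zeta_{<l})\ \mathsf P_l(\cdot\mid\zeta_{<l})^{\otimes n_l}.$$
To see this, drop the indicators that these episodes are unmarked and that Fit returns the scripted outputs. Then integrate out the rest of each marked episode.

The dominating measure has mass at most one. Under it, given $\zeta$, the episodes are independent and $V$ is deterministic. We may therefore apply Lemma E.1(iv), with parameter $\rho\lambda$ and confidence $\rho L$. Outside a set of measure $e^{-\rho L}$, the unmarked episodes contribute at most $\rho\lambda\Sigma(V-V^\circ)+L/\lambda$ to $M(V-V^\circ)$.

The marked episodes contain at most $Jm$ admitted steps, and each contributes at most 2. A union bound over scripts and pairs costs $\delta/8$. ∎

For each epoch, let $\Delta_m=\overline V_m-\underline V_m$ and $q=\mathbb V\overline V_m+\rho\gamma P\Delta_m$.

**Lemma C.3 (Approximation bound).** *On the event of Lemma C.2, every call satisfies $|\mathrm{Fit}(V)-\mathcal BV|\le2w$ everywhere. Consequently, $\underline Q_n\le Q^\star\le\overline Q_n$ and $|\hat q-q|\le w/\eta$ in every epoch.*

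*Proof.* The consequences follow from the first claim, by monotonicity of $\mathcal B$ and the bound $|\hat q-q|\le6w+4\rho w\le w/\eta$. We prove the first claim by induction over the calls.

Consider a call $\mathrm{Fit}(V)$ and a step $i$ in the buffer. Let $q$ and $\Delta_m$ belong to the epoch in which $i$ was admitted. The admission rule and the induction hypothesis give $q(z_i)\le3w_i/\eta$. The critics are monotone and enclose $Q^\star$, so $|V-V^\circ|\le2\Delta_m$. Therefore
$$\mathbb VV^\circ\le4\mathbb VV^\star\le8\big(\mathbb V\overline V_m+\gamma P\Delta_m\big)\le8q,\qquad\rho\,\mathbb V(V-V^\circ)\le4q.$$
Hence $\Sigma(V^\circ)+\rho\Sigma(V-V^\circ)\le36R/\eta$. By Lemma C.2, for all $\phi,j$,
$$M(V)\le R/4+290L/\eta.\tag{10}$$

Let $\hat g$ be the least-squares minimizer, and let $g^\circ\in\mathcal G$ be within $\nu$ of $\mathcal BV$. Take $\phi=\hat g-g^\circ$, and let $j$ be its current level. Its earlier levels were at most $j$, so no $\psi_i$ is clipped. Optimality of $\hat g$ gives
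$$\sum\frac{\phi(z_i)^2}{w_i}\le2\sum\frac{\phi(z_i)\big(r(z_i)+\gamma V(s_i')-g^\circ(z_i)\big)}{w_i}.$$
The buffer has at most $Km$ steps, so this yields $2^jR\le2M(V)+2Km\nu$. Combining with (10), we obtain $R\le1164L/\eta$.

The first bound of Lemma C.2 now gives $4^{-j}S(\phi)\le2329L\le\beta/4$. Minimality of the level forces $j=0$. Thus $|\hat g-\mathcal BV|\le w+\nu\le2w$, and clipping preserves this bound. ∎

*Proof of Theorem 4.2.* Work on the event of Lemma C.2. At step $h<m$ of an episode, use the triple $(\underline V_{m-h},\overline V_{m-h},\min\{1,4w\})$. At later steps, use $(0,1,1)$. By Lemma C.3,
$$\overline Q_n\le\mathcal B\overline V_{n-1}+4w,\qquad\underline Q_n\ge\mathcal B\underline V_{n-1}-4w.$$
With (3), this shows that the triple brackets $\pi_k$. Its upper function dominates $V^\star$, and its width is at least $\Delta_m$ at every step. We split $y_k$ into three parts.

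*Late steps.* At most one live step has $h\ge m$. Such a step occurs with probability at most $(1-\kappa)^m\le e^{-\ell}\le\omega/16$.

*Rejected steps.* Suppose $h<m$ and $b>\alpha$, but the step is not admitted. Then $q>w/\eta$, so $b\le4\eta q$. Since $q\le2\mathbb VV^\star+3\rho P\Delta_m$, Lemma A.1 bounds this part by $40\eta+72\eta\rho Hx_k$.

*Admitted steps.* Let $\Lambda$ be the sum of $w$ over the admitted steps of the episode. The live ones contribute at most $\min\{2,4\Lambda\}$. Given the trajectory, a mark occurs with probability at least $1-e^{-\eta\Lambda}\ge\frac\eta2\min\{1,\Lambda\}$. So this part is at most $8p_k/\eta$, where $p_k$ is the conditional probability that episode $k$ contains a mark.

At most $J$ episodes contain a mark. By Lemma E.1(iii), $\sum_kp_k\le2J+2L\le4J$, except with probability $\delta/8$. Summing the three parts gives
$$Y\le K\omega/16+40\eta K+72\eta\rho H(Y+K\omega)+32J/\eta\le0.106K\omega+0.008Y.$$
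This implies (5), and the total failure probability is below $\delta$.

The sample count is $O(HK)=O(JH^3/\varepsilon^2+J^2mWH^2/\varepsilon)$, which is the stated bound. There are at most $(J+1)(2m+3)$ calls to Fit, and only the values $j<\ell$ matter in (2). ∎

## D Analysis of the Lower Bound

We return to unscaled rewards. The construction combines the self-loop instance of Azar et al. (2013) with the multi-task bandit studied by Cohen et al. (2017).

*Proof of Theorem 4.3.* The states are $s_0$, with reward 1, and an absorbing state $\bot$, with reward 0. The action set is $[B]^n$. Put $\eta=60\varepsilon/H\le1/2$. For $\theta\in[B]^n$, define
$$A_\theta(a)=\frac1n\sum_{l=1}^n\mathbf 1\{a_l=\theta_l\},\qquad P_\theta(\bot\mid s_0,a)=\frac{1-\eta A_\theta(a)}H .$$

*The class.* Let $\mathcal F$ consist of the functions
$$f(s_0,a)=c_1+c_2A_\theta(a),\qquad f(\bot,a)=c_3,$$
where $\theta\in[B]^n$ and $|c_i|\le3H^2$. Each backup in Assumption 4.1 has this form, since it is affine in the transition probability. Discretizing $c_1,c_2,c_3$ gives the covering bound.

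The class is contained in a linear class of dimension $D=Bn+2$, with feature norms at most $\sqrt{n+1}$ and parameter norms at most $6H^2$. When the product of these two norms is at most $U$, a linear class has $\dim_E=O(D\log(2+U/\epsilon))$ (Russo and Van Roy, 2013). This gives the eluder bound.

*A good policy reveals most of $\theta$.* The optimal action is $\theta$, and $V^\star(s_0)\ge H/2$. Hence
$$V^\star(s_0)-Q^\star(s_0,a)\ge\gamma\eta\,(1-A_\theta(a))/2.$$
Any policy, even a history-dependent one, determines a random sequence $a_0,a_1,\dots$ of actions to be played while it remains at $s_0$. Given this sequence, it is still at $s_0$ at time $t$ with probability at least $\gamma^t$.

Draw $t$ with probability $(1-\gamma^2)\gamma^{2t}$, and let $\hat a=a_t$. The performance difference identity and $\gamma\ge1/2$ give
$$V^\star(s_0)-V^\pi(s_0)\ge\frac{\gamma\eta}{2(1-\gamma^2)}\big(1-\mathbb EA_\theta(\hat a)\big)\ge10\varepsilon\big(1-\mathbb EA_\theta(\hat a)\big).$$
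An algorithm that succeeds with probability $3/4$ therefore produces $\hat a$ with $\mathbb EA_\theta(\hat a)\ge\frac34\cdot0.9=0.675$ for every $\theta$.

*Each coordinate is hard to learn.* Fix $l$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the run when $\theta_l=j$. Let $\mathbb P_0$ be its law when the $l$-th summand is deleted from $A_\theta$. Let $T_j$ count the samples drawn at $s_0$ with an action whose $l$-th coordinate is $j$.

Only these samples distinguish $\mathbb P_0$ from $\mathbb P_j$. Their Bernoulli parameters lie in $[1/(2H),1/2]$ and differ by $\eta/(Hn)$. The chain rule and the inequality $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{4\eta^2}{Hn^2}\,\mathbb E_0T_j.$$
Since $\sum_jT_j\le T$, the inequalities of Pinsker and Jensen yield
$$\frac1B\sum_j\mathbb P_j(\hat a_l=j)\le\frac1B+\sqrt{\frac{2T\eta^2}{HBn^2}}.$$
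Average over $l$ and over the other coordinates. The left side becomes at least $0.675$, while $1/B\le1/2$. Hence $T\ge0.015\,HBn^2/\eta^2=\Omega(Bn^2H^3/\varepsilon^2)$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Standard martingale bounds).** *Let $(X_i)$ be bounded and adapted, let $\mathbb E_i$ denote expectation given the past, and let $L>0$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-L}$.*

*(i) $\sum X_i\le\sum\log\mathbb E_ie^{X_i}+L$.*

*(ii) If $X_i\in[0,c]$, then $\sum X_i\le2\sum\mathbb E_iX_i+cL$.*

*(iii) If $X_i\in[0,c]$, then $\sum\mathbb E_iX_i\le2\sum X_i+2cL$.*

*(iv) If $\mathbb E_iX_i=0$, $\lambda>0$ and $|\lambda X_i|\le1$, then $\sum X_i\le\lambda\sum\mathbb E_iX_i^2+L/\lambda$.*

*Proof.* Part (i) is Ville's inequality for the nonnegative martingale $\prod_ie^{X_i}/\mathbb E_ie^{X_i}$. For the other parts, apply (i) to $X_i/c$, $-X_i/c$ and $\lambda X_i$ respectively. Use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. ∎

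The next lemma is the counting argument of Russo and Van Roy (2013).

**Lemma E.2.** *Let $\epsilon\ge\epsilon_0>0$ and $E\ge0$. Suppose that $z_1,\dots,z_n$ and $\phi_1,\dots,\phi_n\in\Delta\mathcal F'$ satisfy $|\phi_t(z_t)|>\epsilon$ and $\sum_{i<t}\phi_t(z_i)^2\le E$ for every $t$. Then $n\le(1+E/\epsilon^2)\dim_E(\mathcal F',\epsilon_0)$.*

*Proof.* Start with $\lfloor E/\epsilon^2\rfloor+1$ empty lists. Append each $z_t$ to a list on which the sum of $\phi_t^2$ is at most $\epsilon^2$. Such a list exists by averaging. Within each list, every element is $\epsilon$-independent of the earlier ones. So each list has length at most $\dim_E(\mathcal F',\epsilon_0)$. ∎
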